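# CONVERSE ASYMPTOTIC THEORY FOR THE BOOTSTRAP: ITERATION, UNIFORMITY AND LINEARITY

Claude

*Autonomous unpublished manuscript*

Consider an arbitrary real functional of an i.i.d. sample, whose sampling distribution does not collapse onto one atom. Efron's bootstrap is shown to be consistent at every stage of iteration if and only if the functional is asymptotically linear at every stage, with negligible summands, one influence function and one bias. The last two may depend on the sample size. No smoothness, moments, rate or limit law are assumed. A corresponding equivalence follows for locally uniform consistency of the ordinary bootstrap, on neighborhoods which contain the empirical distributions. Linearity is also necessary when the resample size varies freely, if the rate is regularly varying of index at most 1/2. Counter-examples show that no finite number of stages suffices, and that the influence function need not converge.

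**1. Introduction.** Bickel and Freedman (1981), cited below as BF, justify the bootstrap of Efron (1979) for a wide range of statistics. For a von Mises functional $T$, they show that the statistic is nearly an average over the sample, and nearly the same average over the resample. They also propose a general explanation for success and failure: the sampling distribution should converge uniformly on a neighborhood large enough to contain the empirical distribution. That explanation makes no reference to averages. So one may ask whether linearization is only a convenient method of proof, or whether the bootstrap requires it. The published converse theorems assume structure at the outset, typically that the statistic is linear or directionally differentiable. Here $T$ will only be assumed measurable.

Section 2 contains the main result. The bootstrap treats the empirical distribution as a population, so it can be applied to that population in turn, and so on. Apart from a degenerate case, the method works at every stage if and only if a single linear expansion holds at every stage. The influence function is constructed in the proof.

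Section 3 takes up the definition of validity in BF, where the sample size and the resample size tend to infinity separately. For a nondegenerate limit and a regularly varying rate of index at most 1/2, this forces linearity without any iteration.

Section 4 deals with uniformity in metrics such as those of Kolmogorov and Mallows. Degenerate cases aside, the ordinary bootstrap is locally uniformly consistent exactly when the sample and the resample have a common linearization, locally uniformly. The uniformity criterion of BF, with a nondegenerate limit, forces still more. The limit is a centered normal law, the rate is $\sqrt n$ up to a slowly varying factor, and the functional itself is nearly affine near the population.

Section 5 gives two counter-examples. The first shows that consistency at one population, for any fixed number of stages, does not imply linearity. Earlier work is discussed in Section 6, and the lemmas are proved in Section 7. Throughout, the quantity being bootstrapped is the estimation error $T(F_n)-T(F)$. Nothing is claimed about studentized or other roots.

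**2. Iterating the bootstrap.** Let $F$ be a probability on a measurable space. Let $T$ be a real functional, defined at $F$ and at the empirical distributions $n^{-1}\sum\delta_{x_i}$, and measurable as a function of $(x_1,\dots,x_n)$. In this section the space, $F$ and $T$ may all depend on $n$. Limits are taken as $n\to\infty$, with the stage fixed.

Let $X^1=(X^1_1,\dots,X^1_n)$ be an i.i.d. sample from $F$. Let $I^1,I^2,\dots$ be uniformly distributed random maps of $\{1,\dots,n\}$ into itself, independent of each other and of $X^1$. Put
$$X^{j+1}_i=X^j_{I^j(i)}.$$
Write $F^0=F$, and let $F^j$ be the empirical distribution of $X^j$. Let $\mathcal F_j$ be generated by $X^1,\dots,X^j$, with $\mathcal F_0$ trivial. Given $\mathcal F_{j-1}$, the vector $X^j$ is an i.i.d. sample from $F^{j-1}$. Set
$$D_j=T(F^j)-T(F^{j-1}),\qquad H_j(x)=P\{D_j\le x\mid\mathcal F_{j-1}\}.$$
Thus $H_1$ is the true distribution of the estimation error, and $H_2$ is Efron's estimate of it. In general, $H_{j+1}$ is the bootstrap estimate of $H_j$. Say that the bootstrap *works at stage $j$* if $\|H_{j+1}-H_j\|\to0$ in probability, where $\|\cdot\|$ is the sup norm.

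THEOREM 2.1. *The following are equivalent.*

*(a) The bootstrap works at every stage, and*
$$\limsup_n\ \sup_x P\{D_1=x\}<1.\tag{2.1}$$

*(b) There are constants $c_n$ and $t_n>0$, and a nondegenerate law $L$, such that for every $j$ the conditional law of $(D_j-c_n)/t_n$ given $\mathcal F_{j-1}$ tends weakly to $L$ in probability.*

*(c) There are constants $b_n$ and $s_n>0$, and measurable functions $\psi_n$ with*
$$\int\psi_n\,dF=0,\qquad\int\psi_n^2\,dF=1,\qquad\sup|\psi_n|=o(\sqrt n),\tag{2.2}$$
*such that for every $j$,*
$$\frac{T(F^j)-T(F^{j-1})-b_n}{s_n}=\sqrt n\int\psi_n\,d(F^j-F^{j-1})+o_p(1).\tag{2.3}$$

*If (b) holds, then $L=N(\beta,\sigma^2)$ for some $\beta$ and $\sigma>0$, and (c) holds with $b_n=c_n+\beta t_n$ and $s_n=\sigma t_n$.*

For $j=1$, relation (2.3) is the von Mises expansion (3.10) of BF, with a bias allowed and with an influence function which may depend on $n$. For $j=2$ it corresponds to their (3.11) and (3.12). It covers the influence function as well as the remainder: the same $\psi_n$ must serve in the sample and in the resample.

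Here is the idea. Under (b), apart from a constant drift, $T(F^j)$ is nearly a martingale whose variance grows linearly in $j$. But after $k$ rounds of resampling, only about $2n/k$ of the observations still have descendants. Averaging over which ones survive multiplies the variance of the linear part by about $2/k$, and the variance of everything else by at most about $(2/k)^2$. A variance of order $k$ can therefore sustain a linear part, and nothing more. A separate argument, using the observations left out of a resample, identifies the linear parts at different stages.

One piece of notation is needed. Suppose $Z=Z_n$ converges in law to a distribution with finite variance. A *truncated version* of $Z$ is $\tilde Z=Z1\{|Z|\le M_n\}$, where $M_n\to\infty$ so slowly that $E\tilde Z^2$ tends to the second moment of the limit. Then $P\{\tilde Z\ne Z\}\to0$ and $\tilde Z^2$ is uniformly integrable; see Lemma 8.3 of BF.

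PROOF THAT (b) IMPLIES (c). The argument is equally valid if $n$ runs through a subsequence.

*Step 1: the first stage.* Put $\Delta_j=(D_j-c_n)/t_n$. Condition successively in the characteristic function to see that
$$\text{the law of }\Delta_{j+1}+\dots+\Delta_{j+k}\text{ given }\mathcal F_j\text{ tends to }L^{*k}\text{ in probability}.\tag{2.4}$$
The sum $\Delta_j+\dots+\Delta_{j+k}$ telescopes, so it is a function of $F^{j-1}$ and $X^{j+k}$ alone. By Lemma 7.1, with probability tending to 1, the vector $X^{j+k}$ uses at most $2n/(k+2)$ coordinates of $X^j$.

Apply Proposition 7.1 with $X=X^1$, $Z=\Delta_1$ and $Y_r=\Delta_1+\dots+\Delta_{2r-1}$. There are $2r-2$ weights, all equal to 1. The proposition shows that $L=N(\beta,\sigma^2)$.

From now on, put $\Delta_j=(D_j-b_n)/s_n$, with $b_n$ and $s_n$ as in the last sentence of the theorem. Then (2.4) holds with $L=N(0,1)$.

*Step 2: every stage is conditionally linear.* Apply Lemma 7.5 with
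$$\mathcal G=\mathcal F_{j-1},\qquad X=X^j,\qquad Z=\Delta_j,\qquad Y=\Delta_j+\dots+\Delta_{j+k}.$$
If $\Pi_1$ is the conditional Hájek projection defined there, then
$$\limsup_n E(\tilde\Delta_j-\Pi_1\tilde\Delta_j)^2\le\frac{4(k+1)}{(k+2)^2}.\tag{2.5}$$
Since $k$ is arbitrary, the left side is 0. Also $E(\tilde\Delta_j\mid\mathcal F_{j-1})\to0$ in $L_2$, by (b) and uniform integrability. Define
$$\phi_j(x)=\sqrt n\,\{E(\tilde\Delta_j\mid\mathcal F_{j-1},X^j_1=x)-E(\tilde\Delta_j\mid\mathcal F_{j-1})\},\qquad\Lambda_j=n^{-1/2}\sum_i\phi_j(X^j_i).$$
The first expectation is obtained by integrating out $X^j_2,\dots,X^j_n$. So $\phi_j$ is a bounded random function determined by $\mathcal F_{j-1}$, and $\int\phi_j\,dF^{j-1}=0$. Since $\Delta_j$ is symmetric in the coordinates of $X^j$, we have shown that
$$E(\tilde\Delta_j-\Lambda_j)^2\to0,\qquad E\int\phi_j^2\,dF^{j-1}=E\Lambda_j^2\to1.\tag{2.6}$$

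*Step 3: consecutive influence functions agree.* Fix $j$. Let $O$ be the set of indices outside the range of $I^j$, and put
$$V=n^{-1/2}\sum_{i\in O}\phi_j(X^j_i),\qquad S=\Delta_j+\Delta_{j+1}.$$
Condition on $\mathcal F_{j-1}$ and $I^j$. Then $V$ has mean 0 and depends only on the $X^j_i$ with $i\in O$. The sum $S$ telescopes, and depends only on the $X^j_i$ with $i\notin O$. Hence $E(V\tilde S)=0$.

The difference $\tilde S-\Lambda_j-\Lambda_{j+1}$ tends to 0 in probability and has a uniformly integrable square. Moreover $EV^2\le E\Lambda_j^2$. Therefore
$$E(V\Lambda_j)+E(V\Lambda_{j+1})\to0.\tag{2.7}$$

Both terms can be computed. Let $p_n=(1-1/n)^n$, the chance that $i\in O$. Then $E(V\mid\mathcal F_j)=p_n\Lambda_j$, so $E(V\Lambda_j)\to e^{-1}$. Given $\mathcal F_j$ and $i\in O$, the values of $I^j$ are uniform on the other $n-1$ indices. Since $\sum_l\phi_{j+1}(X^j_l)=0$,
$$E(\Lambda_{j+1}\mid\mathcal F_j,\ i\in O)=-\frac{\sqrt n}{n-1}\,\phi_{j+1}(X^j_i).$$
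Consequently
$$E(V\Lambda_{j+1})=-p_n\,\frac n{n-1}\,E\int\phi_j\phi_{j+1}\,dF^j,$$
and (2.7) gives $E\int\phi_j\phi_{j+1}\,dF^j\to1$.

For a bounded random function $f$ determined by $\mathcal F_{j-1}$,
$$E\int f\,dF^j=E\int f\,dF^{j-1}.\tag{2.8}$$
By (2.6) and (2.8), both $E\int\phi_j^2\,dF^j$ and $E\int\phi_{j+1}^2\,dF^j$ tend to 1. So
$$E\int(\phi_{j+1}-\phi_j)^2\,dF^j\to0.\tag{2.9}$$
For $j=1$, this is a version in mean of the continuity condition (ii) which BF impose in their Section 3.

*Step 4: conclusion.* Proposition 7.1, applied to the restandardized variables, gives $\psi_n$ satisfying (2.2), with $\int(\phi_1-\psi_n)^2dF\to0$. By (2.8), (2.9) and induction,
$$E\int(\phi_j-\psi_n)^2\,dF^{j-1}\to0\qquad\text{for every }j.$$
This quantity bounds the second moment of
$$\Lambda_j-\sqrt n\int\psi_n\,d(F^j-F^{j-1})=\sqrt n\int(\phi_j-\psi_n)\,d(F^j-F^{j-1}).$$
Now (2.3) follows from (2.6). □

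PROOF THAT (c) IMPLIES (a). For bounded $f$, the sequence $\int f\,dF^j$ is a martingale in $j$, whose increments have variance at most $n^{-1}\int f^2dF$. Take $f=\psi_n$ and $f=\psi_n^2$. By (2.2), the variance of $\psi_n$ under $F^{j-1}$ tends to 1 in probability.

Given $\mathcal F_{j-1}$, the linear term in (2.3) is a sum of independent centered variables, each bounded by $2\sup|\psi_n|/\sqrt n\to0$. The central limit theorem and Pólya's theorem give
$$\sup_x|H_j(b_n+s_nx)-\Phi(x)|\to0\quad\text{in probability}.\tag{2.10}$$
This implies (a). Note that (2.10) for a given $j$ uses (2.3) only for that $j$. □

PROOF THAT (a) IMPLIES (b). The problem is to find a scale. Choose a positive $\epsilon\le1/36$ such that, for large $n$, every atom of $H_1$ has mass less than $1-\epsilon$. Let $[c_n-t_n,c_n+t_n]$ be a shortest closed interval with $H_1$-mass at least $1-\epsilon$. Then $t_n>0$. Put $\Delta_j=(D_j-c_n)/t_n$. By (a),
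$$P\{|\Delta_j|>x\mid\mathcal F_{j-1}\}\le P\{|\Delta_1|>x\}+2\|H_j-H_1\|,$$
and the last term tends to 0 in mean. So Lemma 7.3 applies with $K=3$, $Z=\Delta_1$ and $Y=\Delta_1+\Delta_2+\Delta_3$. It shows that $\Delta_1$ is tight.

Take a subsequence along which $\Delta_1$ has a limit law $L$. By the choice of $t_n$, every open interval of length 1 has $L$-mass at most $1-\epsilon$. So $L$ is nondegenerate, and (b) holds along the subsequence. By what has been proved, $L$ is normal.

Every subsequence has a further subsequence of this kind. Therefore
$$\inf_{c,\ t>0}\ \sup_x|H_1(c+tx)-\Phi(x)|\to0$$
along the whole sequence. Since $\|H_j-H_1\|\to0$ in probability, (b) holds with $L=N(0,1)$ and suitable constants. □

The necessity of linearization extends to vectors, and to processes with values in spaces such as $C[0,1]$.

COROLLARY 2.1. *Let $T$ take values in a Banach space $B$ with a Schauder basis, and let $a_n>0$. Suppose that for every $j$ the conditional law of $a_nD_j$ tends weakly to the same law $L$ in probability. Then $L$ is Gaussian, with mean $\beta$ say. There are bounded $B$-valued functions $\chi_n$, each with finite-dimensional range, such that for every $j$,*
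$$\Big\|a_nD_j-\beta-\sqrt n\int\chi_n\,d(F^j-F^{j-1})\Big\|_B\to0\quad\text{in probability}.$$

PROOF. By the theorem, each continuous linear functional maps $L$ to a normal law or a point mass. Each coordinate of $a_nD_j$ has the required expansion, with influence function 0 if its limit is degenerate. Use the first $K_n$ coordinates, where $K_n\to\infty$ so slowly that the combined remainder still tends to 0 for every $j$. The other coordinates are negligible, because $a_nD_j$ is tight and the basis projections tend to the identity uniformly on compact sets. □

**3. Varying the resample size.** Now fix $F$ and $T$, with $T$ defined and measurable for all sample sizes. Let $F_n$ be the empirical distribution of $X_1,\dots,X_n$, and $F_{nm}$ that of a resample of size $m$. At the end of their Section 2, BF define validity by almost sure convergence of the bootstrap law as $m$ and $n$ tend to infinity separately. Only a small part of that requirement is needed to force linearity.

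THEOREM 3.1. *Let $a_n>0$ be regularly varying of index $\alpha\le1/2$. Suppose $a_n\{T(F_n)-T(F)\}$ converges in law to a nondegenerate $L$. Suppose that for each integer $r\ge2$, with $m=\lfloor n/r\rfloor$, the conditional law of $a_m\{T(F_{nm})-T(F_n)\}$ tends weakly to $L$ in probability. Then $\alpha=1/2$, $L=N(\beta,\sigma^2)$, and there are $\psi_n$ satisfying (2.2) such that*
$$a_n\{T(F_n)-T(F)\}=\beta+\frac\sigma{\sqrt n}\sum_{i=1}^n\psi_n(X_i)+o_p(1).\tag{3.1}$$

PROOF. Put $Z=a_n\{T(F_n)-T(F)\}$ and $Y_r=a_n\{T(F_{nm})-T(F)\}$. The resample uses at most $n/r$ observations. Since $a_n/a_m\to r^\alpha$, the conditional law of $Y_r-Z$ tends to that of $r^\alpha\xi$, where $\xi$ has law $L$. Proposition 7.1, with the single weight $r^\alpha$, gives normality and (3.1).

Lemma 7.5 with $p=0$ gives $\sigma^2\le r^{-1}(1+r^{2\alpha})\sigma^2$ for all $r$. So $\alpha\ge1/2$. □

REMARK. The proof is unchanged if $T(F_{nm})$ is replaced by any measurable function of the resample, which may also depend on $n$ and $F$. So a statistic which violates (3.1) cannot be rescued by redefining it on samples with ties.

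In this wider form the theorem has a converse. If $\alpha=1/2$ and (3.1) holds, use
$$T(F)+\frac\beta{a_n}+\frac\beta{a_m}+\frac{\sigma\sqrt n}{a_n}\int\psi_n\,dF_{nm}$$
in place of $T(F_{nm})$, and argue as for (2.10).

**4. Uniformity.** Fix a sample space with measurable points. Let $\Gamma$ be a set of distributions containing those with finite support, and let $T$ be a fixed functional on $\Gamma$. Write $\hat G_n$ for the empirical distribution of $n$ draws from $G_n$. Let $d$ be a metric on $\Gamma$ with the following properties.

(4.1a) If $G_n\to G$, then $\hat G_n\to G$ in probability.

(4.1b) If $G\in\Gamma$, then every distribution with a density $f\le2$ relative to $G$ is in $\Gamma$. Its distance from $G$ tends to 0 as $\int(f-1)^2dG\to0$.

Both $T(\hat G_n)$ and $d(\hat G_n,G)$ are assumed measurable. The Kolmogorov metric on the line has these properties. So do the Mallows metrics $d_p$. For them, (4.1a) follows by coupling the draws from $G_n$ optimally with draws from $G$ and using Lemma 8.4 of BF; (4.1b) follows from their Lemma 8.3.

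The following observation will be used twice. Suppose $\eta_n(G)$ is uniformly bounded, measurable on empirical distributions, and tends to 0 along every sequence $G_n\to F$. Then it tends to 0 as $n\to\infty$ and $G\to F$ jointly. So $E\eta_n(G_n)\to0$ for random empirical distributions $G_n$ tending to $F$ in probability. In particular, start the chain of Section 2 from $F^0=G_n\to F$. Then (4.1a) and induction give
$$F^j\to F\quad\text{in probability, for every }j.\tag{4.2}$$

The next theorem concerns only the ordinary, uniterated bootstrap.

THEOREM 4.1. *Assume (4.1a), fix $F\in\Gamma$, and suppose (2.1) holds for every sequence of populations $G_n\to F$. Then the following are equivalent.*

*(a) For every sequence of populations $G_n\to F$, the bootstrap works at stage 1.*

*(b) For every such sequence there are $b_n$, $s_n$ and $\psi_n$, satisfying (2.2) under $G_n$, for which (2.3) holds with $j=1$ and $j=2$.*

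PROOF. By (2.10), (b) implies (a). For the converse, let $\eta_n(G)=E\|H_2-H_1\|$, computed with population $G$. By (a), this tends to 0 along every sequence converging to $F$. For the chain started from $G_n$, the Markov property and (4.2) give
$$E\|H_{j+1}-H_j\|=E\eta_n(F^{j-1})\to0.$$
So the bootstrap works at every stage, and Theorem 2.1 applies. □

Next, let $a_n$ be arbitrary positive constants. Consider the following condition at $F$:
$$a_n\{T(\hat G_n)-T(G_n)\}\ \text{ converges in law to }L_F\text{ whenever }G_n\to F.\tag{4.3}$$
The criterion (6.1a–c) of BF asks for uniform convergence on a neighborhood, to a limit which depends continuously on the population. For the present root and the metric $d$, it implies (4.3) at all points near $F$.

THEOREM 4.2. *Assume (4.1a–b). Suppose (4.3) holds at $F$, with $L_F$ nondegenerate.*

*(a) $L_F=N(\beta,\sigma^2)$. For every sequence of populations $G_n\to F$, condition (c) of Theorem 2.1 holds with $b_n=\beta/a_n$ and $s_n=\sigma/a_n$.*

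*(b) Let $\psi_n$ be the functions in (a) for $G_n\equiv F$. For every $C$,*
$$a_n\{T(G)-T(F)\}-\sigma\sqrt n\int\psi_n\,d(G-F)\to0,\tag{4.4}$$
*uniformly over $G$ with a density $f\le2$ relative to $F$ and $\int(f-1)^2dF\le C/n$.*

*(c) If $m/n$ stays bounded away from 0 and $\infty$, then*
$$\frac{a_m/\sqrt m}{a_n/\sqrt n}\to1,\qquad\int(\psi_m-\psi_n)^2\,dF\to0.$$

*(d) If (4.3) holds at every point of a neighborhood of $F$, then $\beta=0$.*

Thus smoothness of $T$ is a consequence of uniformity. Relation (4.4) is a form of Fréchet differentiability in the chi-squared distance, except that the derivative may change slowly with the scale.

PROOF. *Part (a).* By (4.2) and (4.3), condition (b) of Theorem 2.1 holds with $c_n=0$ and $t_n=1/a_n$.

*Part (b).* Take any sequence $G_n$ of such distributions, and let $\delta_n$ be the left side of (4.4). By (4.1b), $G_n\to F$. The likelihood ratio of $n$ draws from $G_n$ to $n$ draws from $F$ has second moment at most $e^C$. So the first-stage remainder in (2.3) is also negligible under $G_n$. Hence
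$$a_n\{T(\hat G_n)-T(G_n)\}+\delta_n=\beta+\sigma\sqrt n\int\psi_n\,d(\hat G_n-G_n)+o_p(1).$$
By the Schwarz inequality,
$$\Big|\int\psi_n\,dG_n\Big|\le\sqrt{C/n},\qquad\Big|\int\psi_n^2\,dG_n-1\Big|\le\sqrt{C/n}\,\sup|\psi_n|\to0.$$
So the right side of the preceding expansion tends in law to $N(\beta,\sigma^2)$. By (4.3), so does the first term on the left. Therefore $\delta_n\to0$.

*Part (c).* Put $\gamma_n=\sigma\sqrt n\,\psi_n/a_n$, and let $\|\cdot\|_2$ be the norm in $L_2(F)$. Set
$$\kappa=\|\gamma_n\|_2+\|\gamma_m\|_2,\qquad h=(\gamma_n-\gamma_m)/\kappa.$$
Then $\int h\,dF=0$, $\|h\|_2\le1$ and $\sup|h|=o(\sqrt n)$. So (4.4) applies to $dG=(1+h/\sqrt n)\,dF$ at both sample sizes. Subtract the two resulting expressions for $T(G)-T(F)$:
$$\frac{\kappa\|h\|_2^2}{\sqrt n}=\int(\gamma_n-\gamma_m)\,dG=o(a_n^{-1}+a_m^{-1})=o(\kappa/\sqrt n).$$
Thus $\|h\|_2\to0$, which gives both claims.

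*Part (d).* The joint convergence in (4.3) shows that $L_G\to L_F$ as $G\to F$. In particular, $L_G$ is nondegenerate for $G$ near $F$.

Suppose such a $G$ has finite support. Its empirical distribution has a density $f$ relative to $G$, with $P\{\max f\le2\}\to1$ and $\int(f-1)^2dG=O_p(1/n)$. So (4.4), with $G$ as the base point, applies to the empirical distribution itself. This shows that $L_G$ is a centered normal law. By (4.1a), $F$ is a limit of distributions with finite support. Hence $L_F$ is centered too. □

**5. Counter-examples.** The first example shows that Theorem 2.1 needs all the stages. The second shows that $\psi_n$ must be allowed to depend on $n$, even in Theorems 3.1 and 4.2.

*Counter-example 1: finitely many stages.* Fix $k\ge1$, and put $K=k+1$. We construct $F$ and $T$, depending on $n$, such that $H_1,\dots,H_K$ all tend to $\Phi$, but (2.3) fails even for $j=1$.

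Let $\nu_1=1,\nu_2,\nu_3,\dots$ be a branching process with Poisson offspring of mean 1. Then $E\nu_i\nu_j=\min(i,j)$. Put $\nu_0=0$. For a bounded function $u$ on the nonnegative integers with $u(0)=0$, define
$$w_j(l)=l+E\{u(\nu_K)\mid\nu_j=l\},\qquad W_j=w_j(\nu_j),\qquad1\le j\le K.$$
The conditional expectation refers to the process started from $l$ individuals at time $j$, so $w_j(0)=0$. The sequence $W_1,\dots,W_K$ is a martingale. Put $W_0=0$ and $v_j(u)=E(W_j-W_{j-1})^2$. Then $v_j(0)=1$, and the derivative of $v_j$ at 0 is
$$u\mapsto2E\{(\nu_j-\nu_{j-1})u(\nu_K)\}.$$

These $K$ linear functionals are independent. To see this, take $u(l)=1-z^l$ with $0<z<1$. Put $z_K=z$ and $z_i=\exp(z_{i+1}-1)$. Successive conditioning gives
$$E\{\nu_ju(\nu_K)\}=1-z_1z_2\cdots z_j.$$
These functions of $z$ are entire. As $z\to+\infty$, each is unbounded and grows faster than its predecessor. So they satisfy no linear relation.

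Apply the inverse function theorem on a suitable $K$-dimensional space of $u$'s. For small $\kappa>0$ there is a $u$ with
$$v_j(u)=1-\kappa^2(2j-1),\qquad1\le j\le K.\tag{5.1}$$

Let $F$ be standard normal on $R^{n+1}$, with points $x=(x_0,\dots,x_n)$, and let $T(F)=0$. For an empirical distribution $G$, let $l(x)=nG\{x\}$. Choose $j\le K$ so that the number $\rho_{j-1}$ of Lemma 7.1 is nearest to the number of atoms of $G$ divided by $n$; take the least such $j$. Define
$$T(G)=\frac1{\sqrt n}\sum_xw_j(l(x))\,x_0+\kappa Q(G),\qquad Q(G)=\frac1{n\sqrt{2n}}\sum_{a=1}^n\sum_{x\ne y}l(x)l(y)\,x_ay_a.$$
By Lemma 7.1, the index chosen for $G=F^j$ is $j$, with probability tending to 1.

Fix $2\le j\le K$. Let $D_j'$ be computed from a second, conditionally independent resample of $X^{j-1}$. Condition on all the resampling maps. Then $(D_j,D_j')$ is the sum of a centered normal vector and an independent normalized sum of $n$ i.i.d. vectors. The components of the latter are centered quadratic forms in normal variables. Any such form has fourth moment at most 15 times its squared variance, so Lyapunov's theorem applies.

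It remains to find the conditional covariances. The numbers of descendants of two distinct original observations converge in law to independent copies of the branching process, with the last generation drawn twice. All their moments are bounded. By exchangeability and Chebyshev's inequality, averages over the original observations converge in probability to the corresponding expectations. So the linear part contributes $v_j(u)$ to each variance, and 0 to the covariance by the martingale property.

For two distributions with multiplicities $l_i$ and $l_i'$ on the original observations, the conditional covariance of their $Q$'s is
$$n^{-2}\sum_{i\ne i'}l_il_i'\,l_{i'}l_{i'}'=\Big(n^{-1}\sum_il_il_i'\Big)^2+o_p(1).$$
So the quadratic part contributes $\kappa^2\{j^2-(j-1)^2\}$ to each variance, and 0 to the covariance.

By (5.1), $(D_j,D_j')$ tends in law to a pair of independent standard normal variables. Thus $EH_j(x)\to\Phi(x)$ and $EH_j(x)^2\to\Phi(x)^2$, so $\|H_j-\Phi\|\to0$ in probability. The same variance calculation gives $H_1\to\Phi$. The bootstrap therefore works at stages $1,\dots,k$.

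Finally, suppose (2.3) held for $j=1$. Then $b_n\to0$ and $s_n\to1$. So $R=D_1-n^{-1/2}\sum\psi_n(X^1_i)$ would be bounded in $L_2$ and tend to 0 in probability. Since $Q(F^1)$ has bounded fourth moments, $E\{RQ(F^1)\}$ would tend to 0. But $Q(F^1)$ is orthogonal to all linear statistics, so this expectation equals $\kappa(n-1)/n$.

*Counter-example 2: an influence function which keeps turning.* Let the sample space be the vertices of an equilateral triangle in the plane, centered at 0 and with circumradius $\sqrt2$. Let $F$ be uniform. It has identity covariance, and is the only distribution with mean 0. Put
$$\theta(r)=\log\log(e+1/r),\qquad\omega(r)=(\cos\theta(r),\sin\theta(r)),\qquad g(x)=\langle\omega(|x|),x\rangle,$$
with $g(0)=0$. Let $T(G)=g(\int x\,dG)$.

Since $|r\theta'(r)|\le1/\log(e+1/r)$, the function $g$ is Lipschitz, and $\nabla g(x)-\omega(|x|)\to0$ as $x\to0$. Suppose $x_n\to0$ and $z_n$ is bounded. Put $r_n=|x_n|+n^{-1/2}$. We claim that
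$$\sqrt n\{g(x_n+z_n/\sqrt n)-g(x_n)\}-\langle\omega(r_n),z_n\rangle\to0.\tag{5.2}$$
The left side is
$$\int_0^1\langle\nabla g(x_n+tz_n/\sqrt n)-\omega(r_n),\,z_n\rangle\,dt.$$
Pass to a subsequence along which $z_n\to z$, $x_n/r_n\to v$ and $n^{-1/2}/r_n\to w$. Then $|v|+w=1$. The case $z=0$ is trivial. Otherwise $v+twz\ne0$ for all but at most one $t$. Also $\theta(\lambda r)-\theta(r)\to0$ as $r\to0$, locally uniformly in $\lambda>0$. Bounded convergence proves (5.2).

By (5.2) and the central limit theorem, (4.3) holds at $F$, with $a_n=\sqrt n$ and $L_F=N(0,1)$. It holds at every other distribution because $g$ is smooth away from 0. The simplex is compact, so the convergence is uniform and the limit is continuous in the population. In particular, the bootstrap is valid at $F$ almost surely, as $m$ and $n$ tend to infinity separately.

However, $\psi_n(x)=\langle\omega(n^{-1/2}),x\rangle$ does not converge. Indeed, $g(\epsilon x)/\epsilon$ has no limit as $\epsilon\downarrow0$ for any $x\ne0$. So $T$ has no directional derivative at $F$ in any nonzero direction.

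**6. Other work.** Following the example of Athreya (1987), necessary conditions for bootstrapping the mean were found by Giné and Zinn (1989), Csörgő and Mason (1989) and Hall (1990). Giné and Zinn (1990) treat general empirical processes. The closest predecessor of Theorem 2.1 is Mammen (1992). He shows that for triangular arrays of linear statistics, the bootstrap works if and only if the normal approximation does. He needs only one stage, but linearity is his hypothesis, whereas here it is the conclusion.

Dümbgen (1993) and Fang and Santos (2019) study directionally differentiable functions of an estimator for which the bootstrap is already known to work. When that estimator has a Gaussian limit, Fang and Santos show that consistency is equivalent to linearity of the derivative on the support of the limit. Counter-example 2 lies outside this setting. Beran (1997) characterizes success of the parametric bootstrap by local asymptotic equivariance, and Putter and van Zwet (1996) study the role of equicontinuity for substitution estimators. Cattaneo, Jansson and Nagasawa (2020) argue heuristically that a Gaussian limit is necessary for a class of M-estimators. Austern and Syrgkanis (2020) describe the bootstrap law of nonlinear statistics under stability conditions. If one asks for validity only when $m/n\to0$, linearity is not needed; see Bickel, Götze and van Zwet (1997).

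Several ideas in the proofs come from elsewhere. Iteration of the bootstrap is studied by Beran (1987) and Hall and Martin (1988). The resulting chain is the Wright–Fisher model, and Lemma 7.1 is a standard fact about its genealogy; see Kingman (1982) for background. Lemma 7.4 rests on the decomposition of Hoeffding (1948) and the projection of Hájek (1968). The damping of nonlinear terms by averaging over subsamples is familiar from work on bagging, such as Friedman and Hall (2007). The squaring of tails in Lemma 7.3 is in the spirit of Hoffmann-Jørgensen (1974). Deducing differentiability from regularity, as in Theorem 4.2(b), follows van der Vaart (1991). The use of two resamples in Counter-example 1 goes back to Hoeffding (1952).

**7. Mathematical appendix.** Everything in this section may depend on $n$, except limit laws and stated constants. The results remain valid along subsequences. Let $X=(X_1,\dots,X_n)$ be conditionally i.i.d. given a $\sigma$-field $\mathcal G$. Except in Lemmas 7.4 and 7.5, $\mathcal G$ is trivial and the common distribution is $F$.

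A *selection* is a random vector $J=(J_1,\dots,J_m)$ with entries in $\{1,\dots,n\}$, independent of $(\mathcal G,X)$, such that $\pi\circ J$ has the same law as $J$ for every permutation $\pi$. Write $X_J=(X_{J_1},\dots,X_{J_m})$, and let $A$ be the number of distinct entries of $J$.

Rename these entries $1,\dots,A$ in order of first appearance, and call the resulting vector $\iota$. By invariance,
$$J\ \text{ has the same law as }\ \pi\circ\iota,\tag{7.1}$$
where $\pi$ is now a uniform random permutation, independent of $\iota$.

LEMMA 7.1. *The composition $J=I^j\circ\dots\circ I^{j+k-1}$ is a selection, and $X^{j+k}=X^j_J$. Its number of distinct entries satisfies $A/n\to\rho_k$ in probability, where $\rho_0=1$ and $\rho_{k+1}=1-e^{-\rho_k}$. Moreover, $\rho_k<2/(k+2)$ for $k\ge1$.*

PROOF. The invariance is inherited from $I^j$. The image of a set of $l$ points under a uniform random map has expected size $n\{1-(1-1/n)^l\}$. The variance of the size is at most $n$, because occupancy indicators are negatively correlated. Induction gives the convergence. For $x>0$,
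$$\frac1{1-e^{-x}}=\frac12+\frac12\coth\frac x2>\frac12+\frac1x.$$
So $1/\rho_k>1+k/2$. □

LEMMA 7.2. *Fix an integer $r$, and suppose $P\{A>n/r\}\to0$. For large $n$ there are selections $J^1,\dots,J^r$, each distributed as $J$ given $A\le n/r$, such that $X_{J^1},\dots,X_{J^r}$ are i.i.d. Given $X$, the law of each $X_{J^a}$ differs from that of $X_J$ by at most $P\{A>n/r\}$ in total variation.*

PROOF. Let $l=\lfloor n/r\rfloor$. Take independent copies $\iota^1,\dots,\iota^r$ of $\iota$ conditioned on $A\le l$, and one independent uniform permutation $\pi$. Put
$$J^a_i=\pi((a-1)l+\iota^a_i).$$
By (7.1), these have the stated law. The permuted sample is i.i.d., and the vectors $X_{J^a}$ use disjoint blocks of it. □

The next lemma supplies the moments which were not assumed.

LEMMA 7.3. *Let $Z$ be a function of $X$ and $Y$ a function of $X_J$, where $P\{A>n/2\}\to0$. Put $q(x)=\limsup_nP\{|Z|>x\}$. Suppose that for some $K\ge2$:*

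*(i) $q(1)\le1/(4K^2)$;*

*(ii) $P\{|Y-Z|>K\mid X\}\le1/4$ with probability tending to 1;*

*(iii) $\limsup_nP\{|Y|>Kx\}\le Kq(x)$ for $x\ge1$.*

*Then $Z$ is tight, and each of its limit laws has moments of all orders.*

PROOF. Use Lemma 7.2 to form independent variables $Y^1$ and $Y^2$. Outside a set of $X$'s of vanishing probability, both lie within $K$ of $Z$ with conditional probability at least $1/2-o(1)$. Hence
$$\tfrac12P\{|Z|>Kx+K\}\le P\{|Y|>Kx\}^2+o(1).$$
For $x\ge1$ this gives
$$2K^2q(2Kx)\le\{2K^2q(x)\}^2.$$
By (i) and induction, $q((2K)^i)\le2^{-2^i}$. So $q$ decreases faster than any power. □

For a square-integrable function $Z$ of $(\mathcal G,X)$, define
$$\Pi_0Z=E(Z\mid\mathcal G),\qquad\Pi_1Z=\Pi_0Z+\sum_i\{E(Z\mid\mathcal G,X_i)-\Pi_0Z\}.$$
These are orthogonal projections in $L_2$, and both fix the constants.

LEMMA 7.4. *Let $Y$ be a square-integrable function of $(\mathcal G,X_J)$, and let $U=E(Y\mid\mathcal G,X)$. Then, for $p=0$ or $1$,*
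$$E(U-\Pi_pU)^2\le E\{(A/n)^{p+1}\}\,EY^2.$$

PROOF. By conditioning, we may suppose $\mathcal G$ trivial. Use (7.1), and fix $\iota$. Then $U_\iota=E(Y\mid X,\iota)$ is a U-statistic of order $A$. Its symmetric kernel $h$ satisfies $Eh^2\le E(Y^2\mid\iota)$.

Let $\delta_c$ be the second moment of the Hoeffding kernel of order $c$ associated with $h$. Then $Eh^2=\sum_c\binom Ac\delta_c$, and
$$E\{(U_\iota-\Pi_pU_\iota)^2\mid\iota\}=\sum_{c>p}\binom Ac^2\binom nc^{-1}\delta_c\le(A/n)^{p+1}E(Y^2\mid\iota),$$
because $\binom Ac/\binom nc\le(A/n)^c$. Average over $\iota$, using Minkowski's inequality and then the Schwarz inequality. □

LEMMA 7.5. *Let $Z$ be a function of $(\mathcal G,X)$ converging in law to $L$. Let $Y$ be a function of $(\mathcal G,X_J)$, where $P\{A>\rho n\}\to0$. Suppose the law of $Y-Z$ given $(\mathcal G,X)$ tends in probability to a nonrandom law $\mu$. If $L$ and $\mu$ have finite variance, then*
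$$E(\tilde Y\mid\mathcal G,X)-\tilde Z\to\int y\,d\mu\quad\text{in }L_2,\tag{7.2}$$
*and, for $p=0$ or $1$,*
$$\limsup_nE(\tilde Z-\Pi_p\tilde Z)^2\le\rho^{p+1}(\operatorname{var}L+\operatorname{var}\mu).\tag{7.3}$$

PROOF. The variable $Y$ converges in law to $L*\mu$, so $\tilde Y$ is defined. The difference $\tilde Y-\tilde Z$ has conditional limit $\mu$, and its square is uniformly integrable. Clip it at a fixed level, pass to the limit, and let the level increase. This proves (7.2).

Now apply Lemma 7.4 to $\tilde Y-E\tilde Y$. The map $Z\mapsto Z-\Pi_pZ$ is a contraction which annihilates constants, so (7.2) gives (7.3). □

PROPOSITION 7.1. *Let $Z$ be a symmetric function of $X$ converging in law to a nondegenerate $L$. Let $\xi_0,\xi_1,\dots$ be independent with law $L$. Suppose that for every integer $r\ge2$ there are a selection $J_r$ with $P\{A>n/r\}\to0$, a function $Y_r$ of $X_{J_r}$, and finitely many constants $w_{ri}$, such that:*

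*(i) $\sum_iw_{ri}^2\le2r$;*

*(ii) the law of $Y_r-Z$ given $X$ tends in probability to the law of $\sum_{i\ge1}w_{ri}\xi_i$.*

*Then $L=N(\beta,\sigma^2)$, and there are $\psi_n$ satisfying (2.2) with*
$$Z=\beta+\sigma n^{-1/2}\sum_i\psi_n(X_i)+o_p(1).$$
*Moreover, if $\Pi_1\tilde Z=E\tilde Z+n^{-1/2}\sum\phi(X_i)$, then $\int(\phi-\sigma\psi_n)^2dF\to0$.*

PROOF. *Moments.* Choose $K\ge2$ larger than both $1+\sum_i|w_{2i}|$ and one plus the number of weights $w_{2i}$. Rescale so that $L\{|y|\ge1\}\le1/(4K^2)$. We check Lemma 7.3 with $Y=Y_2$. Its condition (i) follows from weak convergence. Its condition (ii) holds because
$$P\Big\{\Big|\sum w_{2i}\xi_i\Big|\ge K\Big\}\le\frac1{4K}<\frac14.$$
Its condition (iii) holds because
$$P\Big\{\Big|\xi_0+\sum w_{2i}\xi_i\Big|\ge Kx\Big\}\le K\,L\{|y|>x\}\le Kq(x).$$
So $L$ has a mean $\beta$ and a finite variance $\sigma^2$. Subtract $\beta$ from $Z$ and $\beta(1+\sum_iw_{ri})$ from $Y_r$, to reduce to the case $\beta=0$.

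*Linearity.* By (7.3),
$$\limsup_nE(\tilde Z-\Pi_1\tilde Z)^2\le r^{-2}(1+2r)\sigma^2$$
for every $r$. Therefore
$$\tilde Z-n^{-1/2}\sum_i\phi(X_i)\to0\quad\text{in }L_2.\tag{7.4}$$
In particular, $L$ is a limit of $n$-fold convolution powers, so it is infinitely divisible (Feller, 1971, Chapter XVII).

*Normality.* Fix $r$. Use Lemma 7.2 to form independent variables $Y^1,\dots,Y^r$ from $Y_r$, and let $\bar Y$ be the average of their truncated versions. By (7.2), $E(\bar Y\mid X)-\tilde Z\to0$ in $L_2$. Apply Jensen's inequality to the convex Lipschitz function $(|x|-t)_+$, and let $n\to\infty$:
$$E(|\xi_0|-t)_+\le E(|S_r|-t)_+.$$
Here $S_r$ is the average of $r$ independent copies of $\xi_0+\sum_iw_{ri}\xi_i$. So it is a linear combination of independent variables with law $L$. Its coefficients are at most $\sqrt{2/r}$ in absolute value, and their squares sum to at most 3. Let $r\to\infty$ and use the central limit theorem. With $N$ standard normal,
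$$P\{|\xi_0|>t+1\}\le E(|\xi_0|-t)_+\le E(\sqrt3\,\sigma|N|-t)_+.$$
Thus $E\exp(c\xi_0^2)<\infty$ for some $c>0$. But an infinitely divisible law with nonzero Lévy measure has $E\exp(a|\xi_0|\log|\xi_0|)=\infty$ for large $a$ (Sato, 1999, Theorem 26.1). So $L$ is normal.

*Negligibility.* The sums in (7.4) have i.i.d. centered terms and converge in law to $N(0,\sigma^2)$. Their variances tend to $\sigma^2$. By Feller's converse to the central limit theorem, they satisfy Lindeberg's condition. Choose $\epsilon_n\to0$ so that
$$\int\phi^2\,1\{|\phi|>\epsilon_n\sqrt n\}\,dF\to0.$$
Center and standardize $\phi1\{|\phi|\le\epsilon_n\sqrt n\}$ to obtain $\psi_n$. □
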